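\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bz}{\bm z}
\newcommand{\bv}{\bm v}
\newcommand{\be}{\bm e}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\bf A Short Proof of Posterior Contraction for Sparse Latent Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhou, Tsui, Wei and Ji established a posterior contraction rate for the similarity matrix of a sparse latent feature model under the Indian buffet process (IBP) and phylogenetic Indian buffet process (pIBP) priors. We give a short, self-contained proof of their theorem. It rests on two facts: a posterior draw has the same joint law with the data as the prior draw that generated the data, and the similarity matrix has integer entries. The only concentration estimate needed is the tail bound for a chi-square variable. Tests, random matrix bounds, Stirling's formula and the digamma function are not used. The argument also gives a finite-sample bound for exact recovery of the similarity matrix, in which the dimension enters only through its logarithm.
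\end{abstract}

\section{Introduction}

A latent feature model describes $n$ observations of $p$ objects through a binary matrix $Z$ with $p$ rows. Each column records the objects that carry one feature, and the number of columns is unknown. Standard priors for $Z$ are the Indian buffet process (IBP) \citep{griffiths2011} and, when the objects are related through a tree, the phylogenetic Indian buffet process (pIBP) \citep{miller2008}. In the linear Gaussian model, the law of the data depends on $Z$ only through the similarity matrix $ZZ^T$. One therefore asks whether the posterior of $ZZ^T$ concentrates at its true value $Z^*Z^{*T}$.

Such questions are usually treated by constructing tests, following \citet{schwartz1965} and \citet{ghosal2000}. \citet{chen2016} adapted this method to discrete priors and obtained the first contraction rates for IBP and pIBP, in the Frobenius norm. \citet{li2019} proved a rate in the spectral norm for sparse $Z^*$, which requires far fewer observations. To our knowledge, theirs is the only earlier proof of that theorem. It starts from the testing inequality of \citet{chen2016}, splits the alternatives according to their spectral norm, and applies a concentration theorem for sample covariance matrices \citep{vershynin2012} three times. The prior mass of $Z^*$ is estimated by grouping the leaves of the tree and using asymptotics of the gamma and digamma functions.

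We prove the same theorem by a direct argument. Draw $Z$ from the prior, the data given $Z$, and then $Z'$ from the posterior. Divide the empirical variance in a fixed direction by the variance predicted by $Z$, and also by the variance predicted by $Z'$. Both ratios have exactly the law $\chi_n^2/n$, so the two predicted variances are close. In an integer direction they are integers, so close means equal, and $p^2$ such directions suffice to determine the similarity matrix. Conditioning on $Z=Z^*$ costs the reciprocal of the prior mass of $Z^*$, which one beta integral controls.

The comparison of a posterior draw with a prior draw is not new. The underlying symmetry is known as the Nishimori identity \citep[see][Lemma 1]{barbier2019}. \citet{russo2014} and \citet{osband2013} used it in sequential decision problems to place both draws in one confidence set. The latter paper also divides by a prior probability to reach a frequentist conclusion, in the spirit of \citet{doob1949}. Our contribution is to combine this device with the chi-square pivot and the integrality of $ZZ^T$, and to shorten the analysis of the prior.

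Section \ref{sec:framework} sets out the model and the priors. Section \ref{sec:rate} states the results, with the theorem of \citet{li2019} appearing as Corollary \ref{cor:rate}. Section \ref{sec:discussion} discusses the source of the simplification. Complete proofs follow in the supplement at the end of this paper.

\section{Notation and Probability Framework}
\label{sec:framework}

\subsection{Notation}

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, and $\be_1,\ldots,\be_p$ for the standard basis of $\mathbb{R}^p$. Let $\cZ_p$ be the countable set of binary matrices $Z=(\bz_1,\ldots,\bz_K)$ with $p$ rows and $K\geq 0$ columns, all of them nonzero. The case $K=0$ stands for the zero matrix, and empty products equal $1$. The prior and the posterior on $\cZ_p$ are denoted by $\Pi(\cdot)$ and $\Pi(\cdot\mid X)$.

\subsection{Latent Feature Model}

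We use the model of \citet{li2019}, with the Gaussian loadings integrated out. Given $Z$, the rows of the $n\times p$ data matrix $X$ are independent with law
\[
N_p(\bm 0,\Sigma_Z),\qquad \Sigma_Z=ZZ^T+\bm I_p .
\]
Expectation under this law is written $E_Z$.

\subsection{Prior Distributions Based on IBP and pIBP}

Fix a rooted tree whose leaves are the $p$ objects and in which every path from the root to a leaf has length $1$. Let $\eta\in(0,1]$ be the smallest length of an edge ending in a leaf. Given $\pi\in(0,1)$, mark the edges independently, an edge of length $t$ with probability $1-(1-\pi)^t$. Set $z_j=1$ if the path to leaf $j$ contains a marked edge, and $z_j=0$ otherwise. The law $P(\bz\mid\pi)$ of the resulting vector is the column law of pIBP. Each $z_j$ equals $1$ with probability $\pi$. IBP is the case where all leaves are attached to the root, so that $\eta=1$.

Given $\alpha>0$, generate $L$ independent columns in this way, each with its own $\pi\sim\mathrm{Beta}(\alpha/L,1)$. Delete the zero columns and let $L\to\infty$. Averaging the limit law over $\alpha\sim\mathrm{Gamma}(1,1)$ defines the IBP or pIBP mixture prior $\Pi$. Its probability mass function (pmf) is
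\begin{equation}
\Pi(Z)=\frac{\prod_{k=1}^K\lambda(\bz_k)}{(1+\Lambda)^{K+1}},
\qquad
\lambda(\bz)=\int_0^1P(\bz\mid\pi)\,\frac{d\pi}{\pi},
\qquad
\Lambda=\sum_{\bz\neq\bm 0}\lambda(\bz)\leq p .
\label{eq:pmf}
\end{equation}
This formula is due to \citet{li2019}, who express $\Lambda$ through the digamma function. We need only $\Lambda\leq p$, and we derive \eqref{eq:pmf} in Supplementary Section \ref{app:pmf}.

\section{Posterior Contraction Rate and Exact Recovery}
\label{sec:rate}

We first recall the sparsity condition of \citet{li2019}. Following their convention, a true matrix without features is counted as one zero column, so $K_n^*\geq1$ always.

\begin{definition}[\textbf{Sparsity}]
\label{def:sparse}
For each $n$, let $Z_n^*$ be a $p_n\times K_n^*$ binary matrix with at most $s_n$ ones in every column, where $s_n\geq1$. The sequence is \emph{sparse} if $s_n/p_n\to0$.
\end{definition}

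The prior enters the argument only through the following bound, which does not require sparsity.

\begin{lemma}
\label{lem:prior}
If $Z\in\cZ_p$ has $N$ entries equal to $1$, then
\[
\Pi(Z)\geq\eta^N(p+1)^{-(2N+1)} .
\]
\end{lemma}

Our main estimate bounds the posterior probability of any error at all in the similarity matrix.

\begin{theorem}
\label{thm:exact}
Let $Z^*$ be a binary matrix with $p$ rows, having $N$ ones in total and at most $q$ ones in each row. Under the IBP or pIBP mixture prior, for every $n\geq1$,
\begin{equation}
E_{Z^*}\left[\Pi\left(ZZ^T\neq Z^*Z^{*T}\mid X\right)\right]
\leq\eta^{-N}(p+1)^{2N+5}\exp\left(-\frac{n}{1152\,(q+1)^2}\right).
\label{eq:exact}
\end{equation}
\end{theorem}

The contraction theorem follows by substituting its hypotheses into \eqref{eq:exact}.

\begin{corollary}[Theorem 1 of \citealt{li2019}]
\label{cor:rate}
Let $\{Z_n^*\}$ be sparse in the sense of Definition \ref{def:sparse}. Let the prior be the IBP mixture, or a pIBP mixture with $\eta\geq\eta_0$ for a constant $\eta_0>0$. Suppose that
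\[
\epsilon_n=\frac{\max\left\{\sqrt{p_n},\sqrt{s_nK_n^*\log(p_n+1)}\right\}}{\sqrt n}\,
\max\left\{1,\|Z_n^*Z_n^{*T}\|\right\}\longrightarrow0 .
\]
Then, for every $C>0$,
\[
E_{Z_n^*}\left[\Pi\left(\|ZZ^T-Z_n^*Z_n^{*T}\|\leq C\epsilon_n\mid X\right)\right]\longrightarrow1 .
\]
\end{corollary}

\begin{remark}
A nonzero integer matrix has spectral norm at least $1$. Since $\epsilon_n\to0$, the event in Corollary \ref{cor:rate} coincides with $\{ZZ^T=Z_n^*Z_n^{*T}\}$ for large $n$. It is therefore natural to aim at exact recovery from the start.
\end{remark}

\begin{remark}
For $\eta\geq\eta_0$, the right side of \eqref{eq:exact} tends to $0$ whenever
\[
(q+1)^2(N+1)\log(p+1)=o(n).
\]
This is weaker than $\epsilon_n\to0$: the term $\sqrt{p_n}$ is absent, and $\|Z^*Z^{*T}\|$ can be replaced by the largest diagonal entry of $Z^*Z^{*T}$. \citet[Section 6]{li2019} ask whether the posterior can converge when $p_n\gg n$. It can. For example, if $s_n$ and $K_n^*$ are bounded, then $\log p_n=o(n)$ suffices. When $p\gg n$, however, our condition requires that most objects carry no feature.
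\end{remark}

\section{Conclusion and Discussion}
\label{sec:discussion}

Three changes account for the shorter proof. First, we measure variances on a relative scale, where the law of the error is the same for every $Z$. One tail bound then covers both the truth and the posterior draw, with no separate treatment of large alternatives or of two error types. Second, integrality reduces a statement about the spectral norm to at most $p^2$ scalar statements. Third, the inequalities $\Lambda\leq p$ and $1-(1-\pi)^t\geq t\pi$ replace the asymptotic analysis of the prior.

The use of integrality relies on the loading and noise variances being known, as they are in the theorem of \citet{li2019}. The comparison of prior and posterior draws does not use integrality. Remark \ref{rem:net} shows that it also yields the rate $\epsilon_n$ directly, and explains the origin of the term $\sqrt{p_n}$.

\section*{Supplementary Materials}
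\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection{Derivation of the PMF}
\label{app:pmf}

A union bound over the leaves gives $P(\bz\neq\bm0\mid\pi)\leq p\pi$, so $\Lambda\leq p$. In the model with $L$ columns, a column equals $\bz\neq\bm 0$ with probability $\alpha\lambda_L(\bz)/L$, where
\[
\lambda_L(\bz)=\int_0^1P(\bz\mid\pi)\,\pi^{\alpha/L-1}\,d\pi\longrightarrow\lambda(\bz)
\]
by monotone convergence. The probability that deleting the zero columns leaves $(\bz_1,\ldots,\bz_K)$ is therefore
\[
\binom{L}{K}\Big(1-\frac{\alpha}{L}\sum_{\bz\neq\bm0}\lambda_L(\bz)\Big)^{L-K}
\prod_{k=1}^K\frac{\alpha\lambda_L(\bz_k)}{L}
\longrightarrow e^{-\alpha\Lambda}\,\frac{\alpha^K}{K!}\prod_{k=1}^K\lambda(\bz_k).
\]
Integrating the limit against $e^{-\alpha}\,d\alpha$ gives \eqref{eq:pmf}. Its total mass is $\sum_{K\geq0}\Lambda^K/(1+\Lambda)^{K+1}=1$.

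\subsection{Proof of Lemma \ref{lem:prior}}

\begin{proof}
Let $\bz$ have $m\geq1$ ones. The column $\bz$ is produced if the $m$ edges ending in leaves with $z_j=1$ are marked and the paths to the other $p-m$ leaves contain no mark. These two requirements concern disjoint sets of edges. An edge in the first set has length $t\in[\eta,1]$, so it is marked with probability $1-(1-\pi)^t\geq t\pi\geq\eta\pi$, by Bernoulli's inequality. The second set has total length at most $p-m$. Hence
\[
\lambda(\bz)\geq\int_0^1(\eta\pi)^m(1-\pi)^{p-m}\,\frac{d\pi}{\pi}
=\eta^m\,\frac{(m-1)!\,(p-m)!}{p!}\geq\Big(\frac{\eta}{p}\Big)^m .
\]
Insert this in \eqref{eq:pmf}, and use $\Lambda\leq p$ and $K\leq N$.
\end{proof}

The idea of producing the ones on the edges that end in leaves comes from \citet[Lemma 2]{li2019}.

\subsection{Proof of Theorem \ref{thm:exact}}

We begin with a lemma on the variance in one direction. It holds for any prior on $\cZ_p$.

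\begin{lemma}
\label{lem:direction}
Fix a nonzero $\bv\in\mathbb{R}^p$ and put $a(Z)=\bv^T\Sigma_Z\bv$. If $\Pi(Z^*)>0$ and $0<\delta\leq1/3$, then
\begin{equation}
E_{Z^*}\left[\Pi\big(|a(Z)-a(Z^*)|\geq3\delta\,a(Z^*)\mid X\big)\right]
\leq\frac{4e^{-n\delta^2/8}}{\Pi(Z^*)} .
\label{eq:direction}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:direction}]
Draw $Z$ from $\Pi$, then $X$ from the model given $Z$, and then $Z'$ from $\Pi(\cdot\mid X)$, independently of $Z$ given $X$. Write $\mathbb P$ for the joint law, and set
\[
W=\frac{\|X\bv\|^2}{n\,a(Z)},\qquad W'=\frac{\|X\bv\|^2}{n\,a(Z')} .
\]
Given $Z$, the entries of $X\bv$ are independent $N(0,a(Z))$ variables, so $W\sim\chi_n^2/n$. By the definition of the posterior, $(Z',X)$ has the same law as $(Z,X)$, so $W'\sim\chi_n^2/n$ too.

Let $B$ be the event $|a(Z')/a(Z)-1|\geq3\delta$. If $W$ and $W'$ both lie in $(1-\delta,1+\delta)$, then $B$ fails, because
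\[
\left|\frac{a(Z')}{a(Z)}-1\right|=\frac{|W-W'|}{W'}<\frac{2\delta}{1-\delta}\leq3\delta .
\]
The left side of \eqref{eq:direction} equals $\mathbb P(B\mid Z=Z^*)$, and
\[
\mathbb P(B\mid Z=Z^*)\leq\frac{\mathbb P(B)}{\Pi(Z^*)}
\leq\frac{2\,\mathbb P(|W-1|\geq\delta)}{\Pi(Z^*)} .
\]
We finish with the standard bound $\mathbb P(|W-1|\geq\delta)\leq2e^{-n\delta^2/8}$. It follows from Markov's inequality at $t=\pm\delta/4$, since for $|t|\leq1/4$,
\[
\frac1n\log\mathbb E\,e^{nt(W-1)}=-t-\frac12\log(1-2t)=\sum_{k\geq2}\frac{(2t)^k}{2k}\leq2t^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Deleting the zero columns of $Z^*$ changes neither side of \eqref{eq:exact}, so assume $Z^*\in\cZ_p$. A symmetric matrix is determined by the values of its quadratic form at the vectors $\bv=\be_j+\be_l$ with $1\leq j\leq l\leq p$. For each such $\bv$, the number $a(Z)$ is an integer. Also $a(Z^*)\leq4(q+1)$, because every entry of $\Sigma_{Z^*}$ is at most $q+1$. Thus, if $ZZ^T\neq Z^*Z^{*T}$, one of these at most $p^2$ vectors satisfies
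\[
|a(Z)-a(Z^*)|\geq1\geq3\delta\,a(Z^*),\qquad\text{where }\delta=\frac{1}{12(q+1)} .
\]
Lemma \ref{lem:direction} and a union bound give
\[
E_{Z^*}\left[\Pi\left(ZZ^T\neq Z^*Z^{*T}\mid X\right)\right]
\leq\frac{4p^2}{\Pi(Z^*)}\exp\left(-\frac{n}{1152\,(q+1)^2}\right).
\]
Now apply Lemma \ref{lem:prior} and $4p^2\leq(p+1)^4$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

\begin{proof}
We drop the index $n$ and take $\eta_0=1$ for IBP. Put $D=sK^*\log(p+1)\geq\log2$ and $M=\max\{1,\|Z^*Z^{*T}\|\}$. Since $N\leq sK^*$ and $sK^*\geq1$,
\[
\eta^{-N}(p+1)^{2N+5}\leq e^{C_0D},\qquad C_0=7+\log_2(1/\eta_0).
\]
The largest row sum $q$ of $Z^*$ is a diagonal entry of $Z^*Z^{*T}$, so $q+1\leq2M$. The definition of $\epsilon$ gives $n/M^2\geq D/\epsilon^2$. By Theorem \ref{thm:exact},
\[
E_{Z^*}\left[\Pi\left(ZZ^T\neq Z^*Z^{*T}\mid X\right)\right]
\leq\exp\left\{-D\left(\frac{1}{4608\,\epsilon^2}-C_0\right)\right\}\longrightarrow0 .
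\]
On the complementary event, $\|ZZ^T-Z^*Z^{*T}\|=0\leq C\epsilon$.
\end{proof}

\begin{remark}
\label{rem:net}
The following variant is not needed above and makes no use of integrality. There is a set $V$ of at most $9^p$ unit vectors such that $\|A\|\leq2\max_{\bv\in V}|\bv^TA\bv|$ for every symmetric $p\times p$ matrix $A$ \citep[Lemmas 5.2 and 5.4]{vershynin2012}. For $Z^*\in\cZ_p$ and $0<\delta\leq1/3$, summing \eqref{eq:direction} over $V$ gives
\[
E_{Z^*}\left[\Pi\left(\|ZZ^T-Z^*Z^{*T}\|\geq6\delta\|\Sigma_{Z^*}\|\mid X\right)\right]
\leq\frac{4\cdot9^p\,e^{-n\delta^2/8}}{\Pi(Z^*)} .
\]
Take $\delta$ to be a large constant multiple of $\sqrt{\max\{p,D\}/n}$, and use Lemma \ref{lem:prior} and $\|\Sigma_{Z^*}\|\leq2M$. For sparse sequences and $\eta\geq\eta_0$, this gives the conclusion of Corollary \ref{cor:rate} for some $C>0$ whenever $\max\{p,D\}=o(n)$, even if $\epsilon_n$ does not tend to $0$. The term $\sqrt{p_n}$ in the rate comes from the size of $V$.
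\end{remark}

\end{document}
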